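# Flattening the Pareto Manifold in Inverse Multiobjective Optimization: Embeddings, Limits, and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse multiobjective optimization has been linked to manifold learning because the Pareto optimal set of $p$ objectives is, under suitable conditions, a manifold of dimension $p-1$. This fact is topological, whereas learning algorithms depend on distances. We ask whether the set can be flattened into $\mathbb R^{p-1}$ with its distances roughly intact. For unconstrained objectives with condition number at most $\kappa$, we prove that it can, with distortion bounded in terms of $p$ and $\kappa$ alone. The bound holds in every ambient dimension, even when the set is singular. The embedding integrates the regularization path of an inverse optimization problem. We also show that linear dimension reduction has no such guarantee, even for three objectives, and we derive a global approximation ratio for learning objectives through manifold learning and clustering.

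## 1. Introduction

An expert who balances a few criteria may produce decisions with thousands of coordinates. A portfolio, for instance, lists many assets but reflects a single tradeoff between risk and return. A learner who sees only the decisions would like to exploit this low-dimensional structure.

Dong & Zeng (2020) do so in their study of the inverse multiobjective optimization problem (IMOP). Their Theorem 4.3 states that the Pareto optimal set of $p$ strongly convex objectives is a $(p-1)$-dimensional manifold, provided that distinct weights give distinct decisions. Their Algorithm 2 accordingly maps the observations to $\mathbb R^{p-1}$ and runs K-means there.

A homeomorphism, however, can ruin every cluster. The procedure therefore raises the following question:

*can a Pareto optimal set be placed in $\mathbb R^{p-1}$ without destroying its distances?*

The two natural coordinate systems, weights and objective values, both fail. For the objectives $\frac12\|x-\theta_i\|^2$, $i=1,2,3$, the Pareto optimal set is the triangle with vertices $\theta_i$. If it has length $1$ and width $\varepsilon$, both systems distort it by a factor of order at least $1/\varepsilon$. General Pareto optimal sets can also bend, twist and pinch, so no single linear correction repairs this. Nevertheless, the answer is yes for well-conditioned objectives.

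*Table 1.* Maps defined on the Pareto optimal set of an unconstrained problem.

| Map | Dimension | Distortion | Nondegeneracy needed | Paper |
|---|---|---|---|---|
| weights | $p-1$ | unbounded | yes | Dong & Zeng (2020); Hamada et al. (2019) |
| objective values | $p$ | unbounded | no | Hamada & Ichiki (2019) |
| integrated regularization path | $p-1$ | $(p\kappa)^{O(p)}$ | no | this paper |
| root of the gradient Gram matrix | $p(p+1)/2$ | $\kappa\sqrt{2p}$ | no | this paper |

**Related works** Hamada et al. (2019) prove that a smooth strongly convex problem satisfying a rank condition has a Pareto optimal set diffeomorphic to a simplex. Hamada & Ichiki (2019) show that, even without this condition, the set is homeomorphic to the Pareto front. Roy et al. (2023) bound the Lipschitz constant of the map from weights to decisions, and illustrate the singularities that occur already for quadratics. These results give no uniform two-sided control of distances.

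General embedding theory does not settle the question either. Random projections need a dimension that depends on the volume and reach of the manifold (Baraniuk & Wakin, 2009), and the reach is uncontrolled here. Assouad (1983) embeds doubling spaces only after raising distances to a power below one. Whether this is avoidable for subsets of Hilbert space (Lang & Plaut, 2001) is answered negatively in a recent preprint (OpenAI, 2026). Closest in spirit are the embeddings of Grushin spaces (Seo, 2011) and of collapsing manifolds of bounded curvature (Eriksson-Bique, 2015). Like the latter, we exploit the fact that collapse occurs at boundedly many scales. Those constructions glue charts in a larger dimension, whereas ours uses exactly the intrinsic dimension.

**Our contributions** Our main result is a uniform bi-Lipschitz embedding of Pareto optimal sets into $\mathbb R^{p-1}$, to our knowledge the first. We then identify its limits: the distortion must grow with $\kappa$, the map must be nonlinear, and inequality constraints have an unavoidable cost. Finally, we bound the loss incurred by reducing the data to $p-1$ dimensions when solving IMOP.

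## 2. Problem Setting

### 2.1. Decision Making Problem

We study the decision making problem

$$\min_{x\in X}\ \{f_1(x),\dots,f_p(x)\},\qquad p\ge2. \tag{DMP}$$

A feasible decision is Pareto optimal if no feasible decision is at least as good in every objective and better in one. These decisions form the set $X_P$.

**Assumption 2.1.** **(i)** Each $f_i:\mathbb R^n\to\mathbb R$ is $\mu_i$-strongly convex with a $\kappa\mu_i$-Lipschitz gradient, for some $\mu_i>0$. **(ii)** $X=\mathbb R^n$.

Part (ii) is relaxed in Section 3.3. Rescaling an objective does not change $X_P$, so we take $\mu_i=1$.

Write $\mathbf f=(f_1,\dots,f_p)^T$ and $f_w=w^T\mathbf f$. Whenever $f_w$ is strongly convex, let $x(w)$ be its minimizer. The weighted sum characterization gives $X_P=\{x(w):w\in\mathscr W_p\}$, where $\mathscr W_p$ is the probability simplex.

### 2.2. Distortion

**Definition 2.1.** A map $\Phi:Z\to\mathbb R^m$, with $Z\subseteq\mathbb R^n$, is an embedding with distortion at most $D$ if, for some $s>0$,

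$$s\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le Ds\|x-y\|\qquad\text{for all }x,y\in Z.$$

Let $T=\{v\in\mathbb R^p:\mathbf 1^Tv=0\}$, which we identify isometrically with $\mathbb R^{p-1}$. Let $\Pi$ be the orthogonal projection onto $T$, and let $\bar w=\mathbf 1/p$. Define $J(x):T\to\mathbb R^n$ and $A(x):T\to T$ by

$$J(x)v=\sum_i v_i\nabla f_i(x),\qquad A(x)=\big(J(x)^TJ(x)\big)^{1/2}.$$

Small eigenvalues of $A(x)$ correspond to directions in which $X_P$ is thin. We allow them to vanish.

## 3. Embeddings of the Pareto Optimal Set

### 3.1. An Embedding in the Intrinsic Dimension

A standard way to infer weights $c$ from a decision $x$ is to minimize the suboptimality loss (Chan et al., 2014; Esfahani et al., 2018),

$$\ell(x,c)=f_c(x)-\min_z f_c(z).$$

We regularize this problem and allow slightly negative weights. With $c^-=\max(-c,0)$ and $\beta=16p\kappa^2$, put

$$R(c)=\tfrac12\|c-\bar w\|^2+\tfrac\beta2\|c^-\|^2,\qquad \Omega=\{c\in\bar w+T:R(c)\le2\}.$$

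For $x\in X_P$ and $\tau>0$, define

$$c_\tau(x)=\arg\min_{c\in\Omega}\ \ell(x,c)+\tau^2R(c),\qquad \Psi(x)=\int_0^\infty\big(c_\tau(x)-\bar w\big)\,d\tau\ \in T. \tag{1}$$

Each $c_\tau(x)$ solves a strongly convex program in $p-1$ variables.

**Theorem 3.1 (Flattening).** There is an absolute constant $C$ such that, under Assumption 2.1, $X_P$ embeds into $\mathbb R^{p-1}$ with distortion at most

$$D(p,\kappa)=(p\kappa)^{Cp}.$$

If the objectives are twice continuously differentiable, then $\Psi$ is such an embedding.

The main step is to write, for each pair $x,y\in X_P$,

$$\Psi(y)-\Psi(x)=B\,\Pi\big(\mathbf f(x)-\mathbf f(y)\big)$$

with $B$ positive definite. We then study $B(A(x)+\|x-y\|I)$. Its norm is bounded because the relevant integral concentrates near at most $p$ scales. Its determinant is bounded below because every scale contributes a positive semidefinite term to $B$. Together, these facts control all its singular values. Complete proofs of all results are in the supplementary material.

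**Remark 3.1.** (i) The dimension $p-1$ is optimal, since $X_P$ can be a $(p-1)$-simplex. (ii) To see where (1) comes from, take $\kappa=1$, so that $A$ is constant, and drop the penalty on $c^-$. Then $c_\tau(x(w))-\bar w=A^2(A^2+\tau^2I)^{-1}(w-\bar w)$. The classical integral formula for a matrix square root gives $\Psi(x(w))=\frac\pi2A(w-\bar w)$, which has distortion $1$.

### 3.2. Sharper Bounds in Three Regimes

**Proposition 3.2.** Suppose Assumption 2.1 holds.

(i) $X_P$ embeds into $\mathbb R^{p(p+1)/2}$ with distortion at most $\kappa\sqrt{2p}$.

(ii) If $\delta=(\kappa-1)\sqrt{p/2}<1$, then $X_P$ embeds into $\mathbb R^{p-1}$ with distortion at most $(\kappa+\delta)/(1-\delta)$.

(iii) If $p=2$, then $X_P$ embeds into $\mathbb R$ with distortion at most $\sqrt\kappa$.

Parts (i) and (ii) use square roots of Gram matrices, a device familiar from phase retrieval (Balan & Dock, 2022).

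### 3.3. Linear Constraints

**Corollary 3.3.** Suppose Assumption 2.1(i) holds and $X$ is defined by $q$ linear inequalities and any number of linear equations. Then $X_P$ embeds into $\mathbb R^{p+q-1}$ with distortion at most $D(p+q,\kappa)$.

The bound does not depend on the angles between the constraints.

## 4. Limits of Dimension Reduction

### 4.1. Conditioning

**Theorem 4.1.** For every $p\ge2$ and $\kappa>1$, there is a DMP satisfying Assumption 2.1 for which every embedding of $X_P$ into $\mathbb R^{p-1}$ has distortion at least $(\kappa-1)/(10\sqrt\kappa)$.

Thus strong convexity alone is insufficient. For two objectives, the worst-case distortion is $\Theta(\sqrt\kappa)$ by Proposition 3.2(iii).

### 4.2. Linear Methods

Dong & Zeng (2020) advise against linear methods such as PCA. The next result supports this advice even when the objectives are almost isotropic.

**Theorem 4.2.** Let $n\ge3$, $\kappa>1$ and $D\ge1$. There is a smooth DMP on $\mathbb R^n$ with $p=3$, satisfying Assumption 2.1 and with $w\mapsto x(w)$ injective, such that no linear map of rank less than $n$ has distortion at most $D$ on $X_P$.

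For $\kappa$ near $1$, the same set has a nonlinear embedding into the plane with distortion near $1$, by Proposition 3.2(ii).

### 4.3. Constraints

**Proposition 4.3.** For every $q\ge2$, there is a DMP as in Corollary 3.3, with $p=2$ and $\kappa=1$, for which every embedding of $X_P$ into $\mathbb R^m$ has distortion at least $q^{1/m}/7$.

Hence the dimension and the distortion in Corollary 3.3 cannot both be independent of $q$.

## 5. An Algorithm for IMOP with a Global Guarantee

Consider a family of DMPs indexed by $\theta\in\Theta$, all satisfying Assumption 2.1 with the same $p$ and $\kappa$. Given arbitrary observations $y_1,\dots,y_N$ and weights $w_1,\dots,w_K\in\mathscr W_p$, the empirical IMOP minimizes

$$M(\theta)=\frac1N\sum_{i}\min_{k}\|y_i-x_\theta(w_k)\|^2.$$

Assume that its minimum $M^*$ is attained. Algorithm 2 of Dong & Zeng (2020) leaves the manifold learning method unspecified, and its guarantee is convergence to a local optimum. Below is its initialization with a specific method in Step 1.

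**Algorithm 1** Flatten, cluster and fit

1. With $D=D(p,\kappa)$, choose $u_i\in\mathbb R^{p-1}$ and $\rho_i\ge0$ to minimize $\sum_i\rho_i^2$ subject to, for all $i,j$,
$$\|y_i-y_j\|-\rho_i-\rho_j\le\|u_i-u_j\|\le D\big(\|y_i-y_j\|+\rho_i+\rho_j\big). \tag{2}$$
2. Partition the $u_i$ by an $\alpha$-approximate K-means algorithm.
3. Replace each $y_i$ by the mean of the observations in its cluster. Return a minimizer $\hat\theta$ of the IMOP loss on these means.

**Theorem 5.1.** Given oracles for Steps 1 and 3, Algorithm 1 satisfies $M(\hat\theta)\le41\alpha D(p,\kappa)^2M^*$.

**Remark 5.1.** Step 1 uses only the observations, $p$ and $\kappa$. The ratio is independent of $n$, $N$, $K$ and the noise. The theorem bounds the cost of clustering in $p-1$ dimensions. It makes no claim about running time, and (2) is nonconvex.

## 6. Conclusion

The Pareto optimal set of $p$ well-conditioned objectives is $(p-1)$-dimensional at most in a uniform metric sense, however singular it is and however large the decision space. Two questions remain open. For $p\ge3$, there is a gap between the lower bound of order $\sqrt\kappa$ and the upper bound $(p\kappa)^{O(p)}$. We also do not know how to compute a comparable embedding efficiently from the decisions alone.

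# Supplementary Material

## A. Proof of Theorem 3.1

We write $a\lesssim b$ if $a\le(p\kappa)^{C'}b$ for an absolute constant $C'$. The letter $\Lambda$ denotes a factor of this form and may change between occurrences. Since $p\kappa\ge2$, these factors absorb absolute constants. Matrix norms are operator norms unless marked $F$ for Frobenius.

Until Section A.4, the objectives are $C^2$, so that $I\preceq\nabla^2f_i\preceq\kappa I$.

### A.1. Basic Estimates

The set $\Omega$ is compact and convex. It contains $\mathscr W_p$, on which $R\le\frac12$. For $c\in\Omega$ we have $\|c^-\|_1\le2\sqrt{p/\beta}=1/(2\kappa)$, and therefore

$$\tfrac12I\preceq\nabla^2f_c\preceq2\kappa I. \tag{3}$$

Put $G=\Pi\mathbf f$. Its derivative is $J^T$, and for all $x,y\in\mathbb R^n$,

$$\|J(x)-J(y)\|\le\kappa\sqrt p\,\|x-y\|. \tag{4}$$

Let $w,c\in\Omega$, $x=x(w)$ and $z=x(c)$. Then $\nabla f_c(x)=J(x)(c-w)$. Since $\|J(x)v\|=\|A(x)v\|$, the bounds (3) give

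$$\tfrac12\|x-z\|\le\|A(x)(c-w)\|\le2\kappa\|x-z\|, \tag{5}$$

$$\tfrac14\|x-z\|^2\le\ell(x,c)\le\|A(x)(c-w)\|^2, \tag{6}$$

$$\langle c-w,G(x)-G(z)\rangle=\ell(x,c)+\ell(z,w)\ge\tfrac12\|x-z\|^2. \tag{7}$$

All derivatives in $c$ are taken along $T$. By the implicit function theorem, the derivative of $c\mapsto x(c)$ is $-\nabla^2f_c(z)^{-1}J(z)$. The function $\ell(x,\cdot)$ is convex, with gradient $G(x)-G(x(c))$.

### A.2. The Regularization Path

Let $\sigma_1,\dots,\sigma_{p-1}$ be the eigenvalues of $A(x)$, and define

$$b(x,\tau)=\max_j\min\{\sigma_j,\tau^2/\sigma_j\},$$

where a zero eigenvalue contributes zero. Then $b(x,\tau)\le\tau$. For $\sigma>0$ we have $\int_0^\infty\min\{\sigma,\tau^2/\sigma\}\tau^{-2}d\tau=2$, so

$$\int_0^\infty b(x,\tau)\,\tau^{-2}\,d\tau\le2(p-1). \tag{8}$$

The function $\sigma\mapsto\min\{\sigma,\tau^2/\sigma\}$ is $1$-Lipschitz. Weyl's inequality for singular values and (4) therefore give

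$$|b(x,\tau)-b(y,\tau)|\le\kappa\sqrt p\,\|x-y\|. \tag{9}$$

For $v\in T$, write $v=v_++v_-$, where $v_+$ is the projection onto the eigenspaces of $A(x)$ with eigenvalue greater than $\tau$. By the definition of $b$,

$$\|A(x)v_-\|\le b(x,\tau)\|v\|,\qquad\|v_+\|\le\tau^{-2}b(x,\tau)\|A(x)v\|. \tag{10}$$

**Lemma A.1.** Let $x\in X_P$, $c=c_\tau(x)$ and $z=x(c)$. Then $R(c)\le\frac12$, and

$$G(z)-G(x)=\tau^2\nabla R(c), \tag{11}$$

$$\|z-x\|\le\sqrt2\,\tau,\qquad\|z-x\|\lesssim b(x,\tau). \tag{12}$$

Moreover, the integral in (1) converges absolutely.

*Proof.* Write $x=x(w)$ with $w\in\mathscr W_p$. Comparing $c$ with $w$ in (1) gives $\ell(x,c)+\tau^2R(c)\le\tau^2/2$. Hence $R(c)\le\frac12$, and (6) yields the first bound in (12). In particular, $c$ is in the relative interior of $\Omega$, and (11) is its optimality condition.

The minimizer $c$ is unique, so it is continuous in $\tau$. It satisfies $\|c-\bar w\|\le1$. Since $R$ is $1$-strongly convex with minimizer $\bar w$, we also have

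$$\|c-\bar w\|\le\|\nabla R(c)\|=\tau^{-2}\|G(z)-G(x)\|.$$

The point $z$ stays in the compact set $x(\Omega)$, so the integral converges.

It remains to prove the second bound in (12). Put $s=\|z-x\|$, $b=b(x,\tau)$ and $e=c-w$. Then $\|e\|\le2$, and (5) and (10) give

$$\tau^2\|e_+\|\le2\kappa bs.$$

If $\sqrt\beta\|e_+\|>\frac12$, then $s^2\le2\tau^2\le8\kappa\sqrt\beta\,bs$, and we are done.

Otherwise, consider $\tilde c=c-e_+=w+e_-$. The function $\sqrt R$ is $\sqrt\beta$-Lipschitz, so $\sqrt{R(\tilde c)}\le2^{-1/2}+\frac12$. Thus $\tilde c\in\Omega$ and $R(\tilde c)-R(c)\le2\sqrt\beta\|e_+\|$. Optimality of $c$, together with (6) and (10), gives

$$\tfrac14s^2\le\ell(x,c)\le\ell(x,\tilde c)+2\sqrt\beta\,\tau^2\|e_+\|\le4b^2+4\kappa\sqrt\beta\,bs.$$

Hence $s\lesssim b$. ∎

### A.3. Comparing Two Decisions

Fix distinct points $x=x(w)$ and $y=x(w')$, with $w,w'\in\mathscr W_p$. Set

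$$r=\|x-y\|,\qquad g=G(x)-G(y),\qquad A=A(x),\qquad A_r=A+rI.$$

**Lemma A.2.** $r\lesssim\|A_r^{-1}g\|\lesssim r$.

*Proof.* We have $g=\bar J^T(x-y)$, where $\bar J$ is the average of $J$ on the segment $[x,y]$. By (4), $\|\bar JA_r^{-1}\|\le1+\kappa\sqrt p$, which proves the upper bound.

By (5), $\|A_r(w'-w)\|\le(2\kappa+2)r$. Thus (7) gives

$$\tfrac12r^2\le\langle A_r(w'-w),A_r^{-1}g\rangle\le(2\kappa+2)\,r\,\|A_r^{-1}g\|.\qquad∎$$

**Lemma A.3.** There are symmetric positive semidefinite operators $B_\tau$ on $T$, measurable in $\tau$, such that $c_\tau(y)-c_\tau(x)=B_\tau g$ and the following hold.

(i) For $\tau<r$, $\|A_rB_\tau\|\lesssim1/r$.

(ii) For $\tau\ge r$, $\|A_rB_\tau\|\lesssim(b(x,\tau)+r)/\tau^2$ and $B_\tau\succeq\Lambda^{-1}(A+\tau I)^{-2}$.

*Proof.* Put $c=c_\tau(x)$, $c'=c_\tau(y)$, $h=c'-c$, $z=x(c)$ and $z'=x(c')$. For $t\in[0,1]$, let $z_t=x(c+th)$. Differentiating $G(z_t)$ gives $G(z)-G(z')=Hh$, where

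$$H=\int_0^1J(z_t)^T\,\nabla^2f_{c+th}(z_t)^{-1}J(z_t)\,dt\succeq0.$$

Similarly, $\nabla R(c')-\nabla R(c)=Qh$, where $Q=I+\beta\,\Pi\operatorname{diag}(\chi)\Pi$ on $T$ and $\chi_i$ is the measure of $\{t\in[0,1]:c_i+th_i<0\}$. In particular, $I\preceq Q\preceq(1+\beta)I$.

Subtracting the two instances of (11), and then using (7), we obtain

$$g=(H+\tau^2Q)h,\qquad\langle h,g\rangle\ge\tfrac12\|z-z'\|^2+\tau^2\|h\|^2. \tag{13}$$

Lemma A.2 shows that $g\ne0$, so $h\neq0$.

*Case $\tau<r$.* Take $B_\tau=hh^T/\langle h,g\rangle$. By (12), $r\le\|z-z'\|+2\sqrt2\,\tau$. Since $\|h\|\le2$,

$$r\|h\|\le2\|z-z'\|+2\sqrt2\,\tau\|h\|.$$

By (4), (5) and (12),

$$\|Ah\|\le\|J(z)h\|+\kappa\sqrt p\,\|z-x\|\|h\|\lesssim\|z-z'\|+\tau\|h\|.$$

With (13), these give $\|A_rh\|^2\lesssim\langle h,g\rangle$. Since $\|h\|\le\|A_rh\|/r$,

$$\|A_rB_\tau\|=\frac{\|A_rh\|\,\|h\|}{\langle h,g\rangle}\lesssim\frac1r.$$

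*Case $\tau\ge r$.* Take $B_\tau=(H+\tau^2Q)^{-1}$, and put $a=b(x,\tau)+r\le2\tau$. By (9) and (12), both $\|z-x\|$ and $\|z'-x\|$ are $\lesssim a$. Using (5) and convexity of the norm,

$$\|z_t-x\|\le2\|A(c+th-w)\|\le4\kappa\max\{\|z-x\|,\|z'-x\|\}\lesssim a.$$

Hence $\|J(z_t)-J(x)\|\lesssim a$ for every $t$. Write $\|v\|_H=\langle v,Hv\rangle^{1/2}$. By (3), for every $v\in T$,

$$\|v\|_H\lesssim\|Av\|+a\|v\|,\qquad\|Av\|\lesssim\|v\|_H+a\|v\|. \tag{14}$$

The first inequality gives $H+\tau^2Q\preceq\Lambda(A+\tau I)^2$. Inverting proves the lower bound on $B_\tau$.

For the norm bound, let $u\in T$ be a unit vector, $v=B_\tau u$ and $\varepsilon=a/\tau^2$. Then

$$\|v\|\le\tau^{-2},\qquad\|Hv\|=\|u-\tau^2Qv\|\le2+\beta.$$

By (10) and (14),

$$\|v_+\|\le\varepsilon\|Av\|,\qquad\|v_-\|_H\lesssim\varepsilon,\qquad\|Av\|\lesssim\|v\|_H+\varepsilon.$$

It follows that

$$\|v\|_H^2=\langle Hv,v_+\rangle+\langle Hv,v_-\rangle\le\|Hv\|\|v_+\|+\|v\|_H\|v_-\|_H\lesssim\varepsilon\|v\|_H+\varepsilon^2.$$

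Thus $\|v\|_H\lesssim\varepsilon$, and then $\|Av\|\lesssim\varepsilon$. Also $r\|v\|\le\varepsilon$. Therefore $\|A_rB_\tau u\|\lesssim\varepsilon$, as required.

In both cases, the formula for $B_\tau$ is a Borel function of $\tau$. ∎

*Proof of Theorem 3.1 for $C^2$ objectives.* By Lemma A.3 and (8),

$$\int_0^\infty\|A_rB_\tau\|\,d\tau\lesssim\int_0^r\frac{d\tau}r+\int_r^\infty\frac{b(x,\tau)+r}{\tau^2}\,d\tau\le2p.$$

Hence the symmetric operator $B=\int_0^\infty B_\tau\,d\tau$ exists, and $\|BA_r\|=\|A_rB\|\le\Lambda$. Since every $B_\tau$ is positive semidefinite,

$$B\succeq\Lambda^{-1}\int_r^\infty(A+\tau I)^{-2}\,d\tau=\Lambda^{-1}A_r^{-1}.$$

Consequently $\det(BA_r)\ge\Lambda^{-(p-1)}$. All $p-1$ singular values of $BA_r$ are at most $\Lambda$, so the smallest is at least $\Lambda^{-(2p-3)}$. Finally,

$$\Psi(y)-\Psi(x)=Bg=(BA_r)(A_r^{-1}g).$$

Lemma A.2 now yields $\Lambda^{-(2p-2)}r\le\|\Psi(y)-\Psi(x)\|\le\Lambda^2r$. The factor $\Lambda$ does not depend on the pair $x,y$, so the distortion is at most $\Lambda^{2p}$. ∎

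### A.4. Removing the Second Derivatives

**Lemma A.4.** Suppose that $Z_1,Z_2,\ldots\subseteq\mathbb R^n$ embed into $\mathbb R^m$ with distortion at most $D$. If every $x\in Z$ is the limit of a sequence $x_k\in Z_k$, then $Z$ also embeds into $\mathbb R^m$ with distortion at most $D$.

*Proof.* Scale the embeddings $\Phi_k$ so that $s=1$ in Definition 2.1. Fix approximating sequences for a countable dense subset of $Z$. Translate the $\Phi_k$ so that they vanish along one of these sequences. Each sequence $\Phi_k(x_k)$ is then bounded, and a diagonal subsequence makes all of them converge. The limit satisfies the same two inequalities and extends to $Z$ by continuity. ∎

Mollifying the objectives preserves Assumption 2.1, and the gradients converge uniformly. By strong convexity, the minimizer for each $w\in\mathscr W_p$ converges to $x(w)$. Lemma A.4 completes the proof of Theorem 3.1. ∎

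## B. Remaining Proofs for Section 3

*Proof of Proposition 3.2.* We use the inequality of Araki & Yamagami (1981): for matrices $U,V$ of the same size,

$$\|(U^TU)^{1/2}-(V^TV)^{1/2}\|_F\le\sqrt2\,\|U-V\|_F. \tag{15}$$

Let $x=x(w)$ and $y=x(w')$ with $w,w'\in\mathscr W_p$, and let $r=\|x-y\|$.

(i) Let $U(x)$ be the matrix with columns $\nabla f_i(x)$, and set $\Phi(x)=(U(x)^TU(x))^{1/2}$. This is a symmetric $p\times p$ matrix. By (15), $\|\Phi(y)-\Phi(x)\|_F\le\kappa\sqrt{2p}\,r$. Since $\Phi(x)w=0$ and $\|w\|\le1$,

$$\|\Phi(y)-\Phi(x)\|_F\ge\|\Phi(y)w\|=\|\nabla f_w(y)\|\ge r.$$

(ii) Set $\Phi(x)=A(x)(w-\bar w)$. This is well defined, because two weights with the same minimizer $x$ differ by an element of $\ker A(x)$. We have

$$\Phi(y)-\Phi(x)=A(x)(w'-w)+\big(A(y)-A(x)\big)(w'-\bar w).$$

The first term has norm $\|\nabla f_{w'}(x)\|\in[r,\kappa r]$. Each map $x\mapsto\nabla f_i(x)-\frac{\kappa+1}2x$ is $\frac{\kappa-1}2$-Lipschitz, and subtracting a common vector from all gradients leaves $J$ unchanged. Hence $\|J(y)-J(x)\|_F\le\frac{\kappa-1}2\sqrt p\,r$. By (15), the second term has norm at most $\delta r$.

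(iii) Let $x_t=x(t,1-t)$ and $\gamma(t)=f_2(x_t)-f_1(x_t)$. For $s<t$, the identity in (7) and Assumption 2.1 give

$$\|x_t-x_s\|^2\le(t-s)\big(\gamma(t)-\gamma(s)\big)\le\kappa\|x_t-x_s\|^2.$$

Apply the first inequality to the intervals of a partition of $[s,t]$, and use Cauchy–Schwarz. The arc from $x_s$ to $x_t$ then has length at most $\sqrt{(t-s)(\gamma(t)-\gamma(s))}\le\sqrt\kappa\,\|x_t-x_s\|$. Arc length is therefore the required embedding. ∎

*Proof of Corollary 3.3.* Restricting to the affine subspace defined by the equations preserves Assumption 2.1(i). So let $X=\{x:a_j^Tx\le b_j,\ j=1,\dots,q\}$. For $x\in X_P$, the KKT conditions provide $w\in\mathscr W_p$ and $\lambda\ge0$ with $\nabla f_w(x)+\sum_j\lambda_ja_j=0$.

Introduce $q$ further objectives $h_j(z)=a_j^Tz+\frac1{2k}\|z\|^2$, each with condition number $1$. Let $Z_k$ be the unconstrained Pareto optimal set of all $p+q$ objectives. The minimizer of $f_w+\sum_j\lambda_jh_j$ lies in $Z_k$, and by strong convexity it is within $\|\lambda\|_1\|x\|/k$ of $x$. Apply Theorem 3.1 and Lemma A.4. ∎

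## C. Proofs for Section 4

We use a standard volume bound. If the nonzero distances in a finite set $Z$ are within a factor $3$ of one another, and $Z$ embeds into $\mathbb R^m$ with distortion $D$, then

$$|Z|\le(7D)^m. \tag{16}$$

Indeed, after scaling, the image is $1$-separated and has diameter at most $3D$. The open balls of radius $\frac12$ around its points are disjoint and lie in a ball of radius $3D+\frac12$.

*Proof of Theorem 4.1.* Put $\mu=1/(\kappa-1)$ and $\rho=(\kappa-1)/\sqrt{2\kappa}$, so that $\mu(1+\mu)\rho^2=\frac12$. Let $\mathcal N$ be a maximal $1$-separated subset of the ball of radius $\rho$ in $\mathbb R^{p-1}$. Then $|\mathcal N|\ge\rho^{p-1}$. For $x=(u,z)\in\mathbb R^{p-1}\times\mathbb R^{\mathcal N}$, define

$$\psi_0(x)=\max_{a\in\mathcal N}\ \big\{a^Tu-\tfrac12\|a\|^2-\mu\rho z_a\big\}.$$

At the point $(a,(1+\mu)\rho e_a)$, the term indexed by $a$ equals $\frac12\|a\|^2-\frac12$. The term indexed by $a'\ne a$ equals $\frac12\|a\|^2-\frac12\|a-a'\|^2$, which is no larger. Thus $(a,-\mu\rho e_a)$ is a subgradient at that point.

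The Moreau envelope $\psi(x)=\min_y\{\psi_0(y)+\frac12\|x-y\|^2\}$ is convex with a $1$-Lipschitz gradient, and $\nabla\psi(y+s)=s$ whenever $s\in\partial\psi_0(y)$ (Moreau, 1965). Hence $h=\psi+\frac\mu2\|\cdot\|^2$ has condition number at most $(1+\mu)/\mu=\kappa$, and

$$\nabla h(x_a)=\big((1+2\mu)a,\,0\big)\qquad\text{at }x_a=(2a,\rho e_a).$$

Take $f_i(x)=h(x)-v_i^Tu$, where the simplex with vertices $v_1,\dots,v_p$ contains $(1+2\mu)\mathcal N$. Every $x_a$ is then Pareto optimal. The distances between these points lie in $[\sqrt2\rho,3\sqrt2\rho]$. By (16), $D\ge\rho/7\ge(\kappa-1)/(10\sqrt\kappa)$. ∎

*Proof of Theorem 4.2.* Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$, and fix $0<\varepsilon<1/(D+1)$. Since $n\ge3$, there is a smooth curve $L:\mathbb R\to S^{n-2}$ such that $L((0,1))$ is $\varepsilon$-dense in the unit sphere $S^{n-2}$. Let $\psi$ be smooth, compactly supported, and equal to $L(t)^Tz$ for $\|x\|\le3$. Define

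$$f_i(x)=\tfrac12\|x\|^2-\alpha_it-\eta\lambda_i\psi(x),\qquad(\alpha_i,\lambda_i)=(0,1),\ (0,-1),\ (1,0).$$

For small $\eta>0$, Assumption 2.1 holds. Weights correspond bijectively to points $(\alpha,\lambda)$ of the triangle with these three vertices, and the minimizer satisfies

$$x=(\alpha,0)+\eta\lambda\nabla\psi(x).$$

For small $\eta$ we have $\|x\|\le2$, so $z=\eta\lambda L(t)$. Thus $x$ determines $\lambda$, and then $\alpha$. This proves injectivity.

At $\lambda=0$, the derivatives of $x$ in $\alpha$ and $\lambda$ are $(1,0)$ and $(0,\eta L(\alpha))$. As $\alpha$ ranges over $(0,1)$, the unit vectors in these tangent planes form an $\varepsilon$-dense subset of $S^{n-1}$.

Suppose that a linear map $\Phi$ has distortion at most $D$ on $X_P$. After scaling, $1\le\|\Phi v\|\le D$ for all these unit tangent vectors $v$. Density gives $\|\Phi\|\le D/(1-\varepsilon)$. If $\Phi$ had a unit vector in its kernel, a tangent vector within $\varepsilon$ of it would give $1\le\varepsilon D/(1-\varepsilon)<1$, a contradiction. ∎

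*Proof of Proposition 4.3.* Let $t_k=k/q$ and $v_k=(t_k,t_k^2,e_k)\in\mathbb R^{q+2}$ for $k=1,\dots,q$. Their convex hull $X$ is a simplex, defined by linear equations and $q$ inequalities. Put $a_t=4q^2(2t,-1,0)$, and take the objectives $\frac12\|x-a_0\|^2$ and $\frac12\|x-a_1\|^2$.

Then $X_P$ consists of the projections onto $X$ of the points $a_t$, $t\in[0,1]$. For $j\ne k$,

$$\langle a_{t_k}-v_k,v_j-v_k\rangle\le-4q^2(t_j-t_k)^2+2\sqrt3<0.$$

So $v_k$ is the projection of $a_{t_k}$ and is Pareto optimal. The distances between the $v_k$ lie in $[\sqrt2,2]$, and (16) applies. ∎

## D. Proof of Theorem 5.1

Let $\theta^*$ attain $M^*$, and let $x_i$ be a point of $X_P(\theta^*)$ nearest to $y_i$. Embed the $x_i$ by Theorem 3.1, with scale $s=1$, and take $\rho_i=\|y_i-x_i\|$. This is feasible for (2). Hence the output of Step 1 satisfies $\frac1N\sum_i\rho_i^2\le M^*$.

The K-means cost of a partition $\mathcal C$ of the observations is

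$$V_y(\mathcal C)=\frac1N\sum_{C\in\mathcal C}\frac1{2|C|}\sum_{i,j\in C}\|y_i-y_j\|^2,$$

and $V_u$ is defined likewise. Replacing $\|y_i-y_j\|$ by $\rho_i+\rho_j$ in this expression gives at most $2M^*$. By (2) and Minkowski's inequality, every partition satisfies

$$\sqrt{V_y}\le\sqrt{V_u}+\sqrt{2M^*},\qquad\sqrt{V_u}\le D\big(\sqrt{V_y}+\sqrt{2M^*}\big).$$

Assigning each $y_i$ to its nearest point $x_{\theta^*}(w_k)$ gives a partition with $V_y\le M^*$. The partition $\mathcal C$ from Step 2 therefore satisfies

$$\sqrt{V_y(\mathcal C)}\le\big(\sqrt\alpha D(1+\sqrt2)+\sqrt2\big)\sqrt{M^*}\le4D\sqrt{\alpha M^*}.$$

We finish with the usual two-stage clustering argument (Guha et al., 2003). By the triangle inequality, the loss of $\theta^*$ on the cluster means is at most

$$\big(\sqrt{V_y(\mathcal C)}+\sqrt{M^*}\big)^2\le25\alpha D^2M^*.$$

The loss of $\hat\theta$ on the means is no larger. Assign each cluster to the point $x_{\hat\theta}(w_k)$ nearest its mean. The variance decomposition then gives

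$$M(\hat\theta)\le V_y(\mathcal C)+25\alpha D^2M^*\le41\alpha D^2M^*.\qquad∎$$
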